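# An Exact Distributed Algorithm for the Assignment Problem with Real Benefits

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The distributed auction of Zavlanos, Spesivtsev and Pappas assigns $n$ networked agents to $m\ge n$ tasks, within $n\epsilon$ of the optimal benefit, in $O(\Delta n^2\lceil C/\epsilon\rceil)$ rounds. Here $C$ is the range of the benefits and $\Delta$ is the time needed to flood the network. We give a randomized algorithm that always returns an optimal assignment and exact equilibrium prices, for arbitrary real benefits. On a synchronous dynamic network with known $\Delta$, it uses messages of $O(n)$ numbers and $\tilde O(\Delta n^{2/3})$ expected rounds. On a fixed network with $\Delta\le\sqrt n$, the bound is $\tilde O((\Delta n)^{2/3})$. Neither bound depends on the benefits, and for small $\Delta$ both are below the cost of collecting the benefits at one agent. In exchange, the agents use polynomial rather than linear local memory and computation.**

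## I. Introduction

In the linear assignment problem, each of $n$ agents must receive its own task, out of $m\ge n$, so that the sum of the benefits is as large as possible. The Hungarian method [1] and the auction algorithm [2] solve it when information is shared. We study the case in which every agent knows only its own benefits and talks only to its current neighbors.

Zavlanos, Spesivtsev and Pappas [3] adapted the auction to this setting. Their agents exchange vectors of $m$ prices and come within $n\epsilon$ of the optimum after $O(\Delta n^2\lceil C/\epsilon\rceil)$ rounds. The distributed Hungarian method of Chopra *et al.* [4] is exact and takes $O(n^3)$ rounds. Agents with enough memory can instead collect the whole benefit matrix. This takes $O(\Delta n)$ rounds, or $O(n)$ rounds by pipelining on a fixed network [5] or by network coding on a network that is always connected [6].

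Faster methods are known in related models, but their cost depends on the numbers. An error of $n\epsilon$ is attainable in $\tilde O(C/\epsilon)$ streaming passes [7]. For integer benefits, cutting planes give an exact solution after $O(n\log(nC))$ exchanges of one edge [8]; see also [9]. Interior point methods take about $\sqrt n$ iterations per bit of precision [10] and have been adapted to streams [11]. The recent sublinear pass bounds of [12] concern unweighted matching and polynomially bounded path lengths. For the real benefits allowed in [3], we know of no earlier exact algorithm that uses $o(n)$ network-wide exchanges of linear size.

We show that $\tilde O(n^{2/3})$ such exchanges suffice in expectation, where $\tilde O$ hides powers of $\log n$. The difficulty is that real benefits may have to be resolved at very many scales. We use a random set of *hubs* to predict the optimal prices across many scales at once, so that only $\tilde O(n^{1/3})$ predictions are needed. Each prediction is corrected by following a sparse central path, and a single potential pays for all the corrections.

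Several ideas are borrowed. Discarding edges on the strength of approximate prices goes back to Tardos [13]. Our hubs are sampled as in Thorup and Zwick [14], and our count of predictions uses the sampling argument of Karger, Klein and Tarjan [15]. The barrier is a variant of those of Vaidya [16] and of Lee and Sidford [10]. We analyze its random perturbation by a shifting argument like that of Kalai and Vempala [17], combined with Rademacher–Menshov chaining.

Section II specifies the model. Section III develops the algorithm and proves its correctness and complexity. Section IV discusses the networks on which it improves on earlier methods.

## II. Problem Formulation

Agents $1,\dots,n$ communicate in synchronous rounds over a dynamic undirected graph $\mathcal G(t)$. In every round, each agent sends one message to its neighbors.

*Definition 2.1 (Flooding Time):* The network has flooding time $\Delta$ if information relayed by everyone, starting from any agent in any round, reaches all agents within $\Delta$ rounds.

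This is the role that $\Delta$ plays in the analysis of [3]. For a fixed connected graph one may take the diameter. For a graph that is connected in every round one may take $n-1$.

Agent $i$ knows $n$, $m$, $\Delta$, its index, and its benefits $\beta_{i1},\dots,\beta_{im}\in\mathbb R$. An injective assignment $\alpha$ and prices $p\ge0$ form an *equilibrium* if unassigned tasks have price zero and

$$\beta_{i\alpha(i)}-p_{\alpha(i)}=\max_j\{\beta_{ij}-p_j\}\qquad\text{for all } i. \tag{1}$$

Summing (1) over the agents shows that $\alpha$ is then optimal.

*Problem 1 (Exact Distributed Assignment):* Make all agents halt with the same equilibrium.

Each agent subtracts its smallest benefit from all its benefits, so we assume $\beta\ge0$. A *record* consists of at most one benefit and $O(\log m)$ further bits. A message holds at most $n$ records.

Suppose the agents hold records that are ordered by a common rule. *Publishing* the first $k$ of them, that is, making them known to everyone, takes

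$$O(\Delta+\Gamma k/n)\ \text{ rounds}, \tag{2}$$

where $\Gamma=\Delta$ in general and $\Gamma=1$ on a fixed network. In general, every agent forwards the first $n$ unpublished records it has seen, and after $\Delta$ rounds the first $n$ overall are published. On a fixed network, records are pipelined up and down a breadth-first tree [5].

## III. Distributed Assignment Algorithm

### A. Preliminaries

*Lemma 3.1:* In $O(\Delta\sqrt n\log 2n)$ rounds, the agents can select $O(n\log 2n)$ tasks so that any equilibrium on these tasks, extended by zero prices, solves Problem 1.

*Proof:* For $\lfloor\log_2n\rfloor+2$ cycles, the agents pick in turn their best unpicked task, breaking ties by least index. One publication settles the picks of $\lfloor\sqrt n\rfloor$ consecutive agents, each of which lists that many favorites. If the tasks run out, there is nothing to prove.

Let $\alpha$ be an optimal assignment with least $\sum_i\alpha(i)$. While $\alpha(i)$ is unpicked, agent $i$ picks a task in the image of $\alpha$, since otherwise it could switch to its pick. Each cycle therefore at least halves the number of unpicked tasks in the image, and none is left before the last cycle. In that cycle, each agent picks a task outside the image that it values at least as much as every discarded task. By complementary slackness, this task has price zero in every equilibrium on the selected tasks. ■

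From now on $N=n+m=O(n\log n)$. We assume that $n$ exceeds a suitable constant, since otherwise the remaining benefits can simply be published.

Call the agents and tasks *vertices*, and add a ground node. The edge set $E$ contains all agent–task *pairs* and one ground edge, of benefit zero, at each vertex. Let $a_e\in\{0,1\}^N$ indicate the vertices of $e$, and let $A$ have rows $a_e^T$. Up to signs, $A$ is a reduced incidence matrix. Its bases are thus the spanning trees, and they have determinant $\pm1$. Every $a_e$, and in particular every unit vector, is a $0,\pm1$ combination of the rows of any spanning tree.

Put $d_i=1$ for agents and $d_j=1+1/n$ for tasks, and consider

$$\min\ d^Ty\quad\text{subject to}\quad r(y):=Ay-\beta\ge0. \tag{3}$$

Its dual maximizes $\beta^Tx$ over *flows*, that is, over $x\ge0$ with $A^Tx=d$. Every flow has $\sum_ex_e\le2N$.

In a basic flow, a tree edge that separates $k$ agents and $l$ tasks from the ground carries $|k-(1+1/n)l|\ge1/n$. So (3) has a unique solution $y^*$. We call $r^*_e=r_e(y^*)$ the *gap* of $e$. Fix an optimal basic flow $x^*$. The gaps vanish on its tree $T^*$.

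Any optimal basic flow yields an equilibrium. Indeed, $k-l$ is zero or has the sign of $k-(1+1/n)l$. Replacing $1+1/n$ by $1$ therefore gives a nonnegative integer flow on the same tree. This is a matching of zero-gap pairs in which every unmatched vertex has $y^*_v=0$. Set $p_j=y_j^*$ and give the unmatched agents distinct unmatched tasks. Since $\beta\ge0$, (1) holds.

The *board* consists of the ground edges and all pairs published so far.

### B. Predicting the Prices

Fix an integer $D$ with $\sqrt N\le D\le N$. Agent 1 makes each vertex a *hub* independently with probability $3\ln N/D$. Let $S$ be the set of hubs. All pairs incident with a hub are published. Let $\rho_v$ be the least gap of a pair joining $v$ to a hub, or $\infty$ if there is none.

A *bridge* $b$ is a walk $j',i,j,i'$ from a hub task $j'$ to a hub agent $i'$, with repeated vertices allowed. We view it as an edge between $j'$ and $i'$ in a multigraph on $S$. Its *level* is the largest gap of its three pairs. Agent $i$ gives it an independent uniform priority in $[0,1]$. For every $y$, define

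$$
\begin{aligned}
\operatorname{dev}_b(y)&=y_{i'}+y_{j'}-\beta_{ij'}-\beta_{i'j}+\beta_{ij}\\
&=r_{ij'}(y)+r_{i'j}(y)-r_{ij}(y).
\end{aligned}\tag{4}
$$

Agent 1 also draws $\xi$ uniformly from the multiples of $N^{-5}$ in $[1,2)$. The *grid* is $\{\xi2^k:k\in\mathbb Z\}$. Call these draws *regular* if:

- $|S|\le n$;
- every vertex $v$ lies in fewer than $D$ pairs of gap below $\rho_v$;
- no positive gap $r^*_e$ is within $r_e^*/N^5$ of the grid;
- the priorities differ in their first $\lceil11\log_2N\rceil$ bits, which are the only ones sent.

The first condition fails with exponentially small probability. The second fails only if some vertex has no hub among its $D$ neighbors of least gap, which has probability at most $N^{-2}$. Union bounds over $N^2$ gaps and $N^8$ pairs of bridges handle the others. So the draws are regular with probability $1-O(N^{-2})$.

Given a threshold $\theta\in(0,\infty]$, call a pair *live* if its gap is at most $\theta$. A bridge is live if its three pairs are. A vertex is *anchored* if a live pair joins it to a hub. Suppose that anyone who knows the benefit of a pair can tell whether it is live. The *prediction* is computed as follows.

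1. Publish any unpublished live pairs that have an unanchored end.
2. Find the minimum-priority spanning forest $\mathcal F$ of the live bridges. This takes $\Delta$ rounds, with each agent forwarding the minimum forest of the bridges it has seen.
3. Choose $\pi$ with $\operatorname{dev}_b(\pi)=0$ for all $b\in\mathcal F$. The *excess* of a live pair with anchored ends is the least $\operatorname{dev}_b(\pi)$ over live bridges that have it as their middle pair. Publish the $2D^2$ pairs of largest excess, or all if there are fewer, breaking ties by index.
4. Let $\operatorname{err}(y)=\sum_{b\in\mathcal F}|\operatorname{dev}_b(y)|$. Minimize $d^Ty+4N\operatorname{err}(y)$ subject to $r_e(y)\ge0$ for the ground edges, the hub pairs, the live pairs with an unanchored end, and the pairs of step 3. Return the lexicographically first minimizer.

Define the *scale* $\lambda$ as the maximum of the levels in $\mathcal F$ and the $(D+1)$st largest $\rho_v$ among anchored vertices. Missing terms count as zero. Thus $\lambda$ is a gap and $\lambda\le\theta$.

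*Proposition 3.2:* For regular draws, the prediction $y$ satisfies $\|y-y^*\|_\infty\le N^5\lambda$.

*Proof:* The ends of a live bridge $b$ are joined by a path of odd length in $\mathcal F$. Taking the alternating sum along it gives, for every $y'$,

$$|\operatorname{dev}_b(y')-\operatorname{dev}_b(\pi)|\le\operatorname{err}(y'). \tag{5}$$

By (4), $\operatorname{err}(y^*)\le2N\lambda$. Using the hubs that attain $\rho_i$ and $\rho_j$, we see that the excess of $ij$ is at most $\rho_i+\rho_j-r^*_{ij}+2N\lambda$.

Let $P$ be the set of anchored vertices with $\rho_v>\lambda$, so that $|P|\le D$. A pair of excess above $3N\lambda$ has $\rho_i+\rho_j-r^*_{ij}>2\lambda$. Hence it has both ends in $P$, or it has one end $v\in P$ and gap below $\rho_v$. There are at most $2D^2$ such pairs, so step 3 finds them all.

Consider a live pair that is not constrained in step 4. Apply (4) and (5) to the bridge that attains its excess. Since the hub pairs are constrained, its residual is at least $-\eta$, where $\eta=\operatorname{err}(y)+3N\lambda$. In particular, $r_e(y)\ge-\eta$ on $T^*$. As $y^*$ is feasible in step 4,

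$$-2N\eta\le\sum_{e\in T^*}x_e^*r_e(y)=d^T(y-y^*)\le8N^2\lambda-4N\operatorname{err}(y).$$

This gives $\operatorname{err}(y)\le7N\lambda$ and $\eta\le10N\lambda$. Since $x^*_e\ge1/n$ on $T^*$, it also gives $|r_e(y)|\le28N^3\lambda$ there. Hence $\|y-y^*\|_\infty\le28N^4\lambda$. ■

### C. Central States

Let $G=\lceil2\log_2N\rceil+10$, $\kappa=1/(2G)$ and $q=1+\kappa$. For each of its pairs, an agent independently draws $g_e\in\{0,\dots,G\}$ with $\Pr(g_e\ge k)=2^{-k}$, and includes it in the pair's record. Put $c_e=q^{g_e}\in[1,2]$, with $c_e=1$ on ground edges.

For slacks $s>0$ and weights $\omega\ge0$, define

$$L=\sum_e\frac{c_e\omega_e}{s_e^2}\,a_ea_e^T,\qquad F(s,\omega)=\log\det L-\sum_e\Big(\omega_e+\frac{\omega_e^2}2\Big).$$

The *score* of $e$ is $\sigma_e=c_ea_e^TL^{-1}a_e/s_e^2$, and its *leverage* is $\ell_e=\omega_e\sigma_e$. Leverages lie in $[0,1]$ and sum to $N$.

A *state* for the *offsets* $o\in\mathbb R^E$ is a pair $(z,\omega)$, with $L$ nonsingular, such that

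$$s=Az+o>0,\qquad\omega_e=(\sigma_e-1)_+,\qquad x=(2\ell_e/s_e)_e\ \text{is a flow}. \tag{6}$$

Write $\mathcal L(z,\omega)=d^Tz+F(Az+o,\omega)$ and $\varphi(u)=u-1-\log u$. We will often use $\varphi(1+\delta)\ge\delta^2/(2+2|\delta|)$.

By the Cauchy–Binet formula, $\det L=\sum_T\prod_{e\in T}c_e\omega_es_e^{-2}$, summed over spanning trees. So $\log\det L$ is convex in $s$ and in $\log s$. With leverages taken at $(s,\omega)$, this gives

$$F(s',\omega)\ge F(s,\omega)-2\sum_e\ell_e\log(s'_e/s_e). \tag{7}$$

Also, $F$ is strictly concave in $\omega$, with partial derivatives $\sigma_e-1-\omega_e$. Let $\nu_k$ be the eigenvalues of $L(s,\omega)^{-1}L(s,\omega')$. They satisfy $\sum_k(\nu_k-1)=\sum_e\sigma_e(\omega'_e-\omega_e)$. At a state we therefore have

$$F(s,\omega)-F(s,\omega')\ge\tfrac12\|\omega-\omega'\|_2^2+\sum_k\varphi(\nu_k). \tag{8}$$

By (7) and (8), a state is a saddle point of $\mathcal L$. For states of $o$ and $o'$, the same inequalities give

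$$
\begin{aligned}
\mathcal B(o,o')&:=F(s,\omega)-F(s',\omega')+x'^T(s-s')\\
&\ \ge\tfrac12\|\omega-\omega'\|_2^2+\sum_k\varphi(\nu_k)+2\sum_e\ell'_e\varphi(s_e/s'_e).
\end{aligned}\tag{9}
$$

Since $x^Ts=x'^Ts'=2N$ and $A^Tx=A^Tx'$, the term $x'^T(s-s')$ equals $(x'-x)^To$.

Along a ray $o+\tau v$, index the states by $\tau$. Put $\psi(\tau)=-v^Tx(\tau)$ and $W(\tau)=\mathcal B(0,\tau)$. For $0\le\tau\le\tau'$, the last identity yields

$$\mathcal B(\tau,\tau')+\mathcal B(\tau',\tau)=(\tau'-\tau)\,(\psi(\tau')-\psi(\tau)), \tag{10}$$

$$W(\tau')-W(\tau)=\mathcal B(\tau,\tau')+\tau\,(\psi(\tau')-\psi(\tau)). \tag{11}$$

Thus $\psi$ and $W$ are nondecreasing.

*Lemma 3.3:* Every offset vector has exactly one state, and it has these properties.

(a) $\omega_e\le\ell_e$, $\sigma_e\le2$ and $s_e\ge1/4$ for all $e$.

(b) Some spanning tree has all slacks at most $2N^2$, and $F\ge-O(N\log N)$.

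(c) Edges of slack at least $4N^3$ have zero weight. Changing their offsets so that their slacks remain at least $4N^3$ preserves $z$, $\omega$, $x$ and $F$.

*Proof:* Let $\Phi(s)=\max_{\omega\ge0}F(s,\omega)$. The maximizer is unique and satisfies $\omega_e=(\sigma_e-1)_+$. By Danskin's theorem, $\partial\Phi/\partial s_e=-2\ell_e/s_e$. Unit weights on a tree $T$ give

$$\Phi(s)\ge-2\sum_{e\in T}\log s_e-3N/2. \tag{12}$$

Taking the tree of ground edges shows that $d^Tz+\Phi(Az+o)$ has bounded sublevel sets. Every edge lies in a tree, so this function tends to infinity as any slack tends to zero. It therefore has an interior minimizer, which satisfies (6). For two states of the same offsets, the two values of $\mathcal B$ sum to zero, and (9) forces the states to coincide.

The first two claims in (a) follow from (6) and $\ell_e\le1$. Let $e$ have least slack and let $v$ be one of its vertices. Then $L_{vv}\le\sum_{f\ni v}x_f/s_f\le2/s_e$. By Cauchy–Schwarz, $1\le(a_e^TL^{-1}a_e)L_{vv}\le4s_e$.

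A basic flow $\bar x$ minimizing $\bar x^Ts$ has $\bar x^Ts\le2N$. Its tree and (12) prove (b). On this tree $(a_f^TL^{-1}a_f)^{1/2}\le2\sqrt2N^2$. The triangle inequality then gives $\sigma_e\le16N^6/s_e^2$ for every $e$, which proves (c). ■

*Lemma 3.4:* Fix a state, and let $0<\zeta\le1/10$.

(a) For any $h$, put $\delta_e=a_e^Th/s_e$ and $w=(\sum_e\ell_e\delta_e^2)^{1/2}$. Then $|\delta_e|\le2w$ for all $e$. If $\delta_e>-1$ wherever $\ell_e>0$, then $2\sum_e\ell_e\varphi(1+\delta_e)\ge w^2/(1+2w)$. If the left side is at most $\zeta^2$, then $|\delta_e|\le3\zeta$ for all $e$.

(b) If $\mathcal B(o,o')\le\zeta^2$, the matrices of the two states satisfy $L'\preceq(1+5\zeta)L$.

*Proof:* Cauchy–Schwarz gives $\delta_e^2\le(\sigma_e/c_e)\,h^TLh\le4w^2$. The bound on $\varphi$ gives the second claim, and $w^2/(1+2w)\le\zeta^2$ forces $w\le3\zeta/2$.

For (b), inequality (9) gives $|\nu_k-1|\le2\zeta$, so $L(s,\omega')\preceq(1+2\zeta)L$. Let $u_e=(1-(s'_e/s_e)^2)_+$. Then $u_e^2\le8\varphi(s_e/s'_e)$, so $\sum_e\ell'_eu_e^2\le4\zeta^2$. If $h^TL'h=1$, the terms $k_e=c_e\omega'_e(a_e^Th/s'_e)^2$ sum to one and satisfy $k_e\le\ell'_e$. Hence $\sum_eu_ek_e\le2\zeta$ by Cauchy–Schwarz. This shows $L(s,\omega')\succeq(1-2\zeta)L'$, and (b) follows. ■

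Put $U=N^{23}$. Call the board *complete* at $o$ if it contains every edge of positive weight in the state of $o$.

*Lemma 3.5:* Let $\|o\|_\infty\le U$. From the board and the offsets of its edges, a deterministic polynomial-time procedure computes $(\hat z,\hat\omega)$ with the following property. If the board is complete, then $\|\hat z-z\|_\infty\le1$, and the scores $\hat\sigma_e$ calculated from $(\hat z,\hat\omega)$ are within a factor $q$ of $\sigma_e$ for all $e\in E$. Moreover, changing each offset by at most $N^{-10}$ changes each true score by a factor of at most $q$.

*Proof:* Suppose that

$$\mathcal L(\hat z,\omega)-\mathcal L(z,\hat\omega)\le N^{-8}. \tag{13}$$

By (7), (8) and Lemma 3.4(a), every slack has relative error at most $3N^{-4}$, and $L(s,\hat\omega)$ lies between $(1\pm2N^{-4})L$. The scores thus have relative error $O(N^{-4})$. The tree of Lemma 3.3(b) gives $\|\hat z-z\|_\infty\le1$.

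To obtain (13), restrict $\mathcal L$ to the board. Impose weights in $[N^{-11},1]$, slacks at least $1/4$, and $\|z\|_\infty\le2NU$. The true $z$ meets these constraints by Lemma 3.3. The resulting convex–concave function has polynomially bounded gradient and domain. After $k$ steps, projected gradient descent–ascent with averaging has duality gap $O(\text{diameter}\cdot\text{gradient bound}/\sqrt k)$ [18, Sec. 5.2]. So polynomially many steps give gap $N^{-11}$. Raising the true weights to at least $N^{-11}$ loses at most $2N^{-9}$, and (13) follows.

For the last claim, take $(\hat z,\hat\omega)$ to be the state of the changed offsets. Slacks are at least $1/4$, so the change alters $\mathcal L$ by $O(N^{-9})$ at the two points in (13). The saddle property of the new state then gives (13). ■

### D. Moving Between States

A *move* from $o$ to $o'$, both in $[-U,U]^E$, starts with a board that is complete at $o$. Both offsets of a pair must be computable from its record. The move visits $o+\tau(o'-o)$ at the multiples $\tau$ of $2^{-J}$ in $[0,1]$, where $J=\lceil\log_2(2UN^{10})\rceil$. Communication happens only at *stops*, the first of which is $0$. At a stop $\tau<1$:

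1. The agents publish all pairs off the board with $\hat\sigma_e\ge q^{-8}$.
2. Using the enlarged board, each agent finds the first later point at which one of its pairs off the board has $\hat\sigma_e\ge q^{-2}$. A nonpositive estimated slack counts as an infinite score. The earliest such point, or $1$ if there is none, is the next stop.

Call a pair *near* if $\omega_e=0$ and $\sigma_e\ge q^{-9}$ at some visited point. Let $Z$ be the number of near pairs. It depends only on $o$, $o'$ and $g$.

*Proposition 3.6:* The board stays complete during a move. With $\mathcal B=\mathcal B(o,o')$, the move takes

$$O\big(\Delta(1+\sqrt{\mathcal B})\log^2N+\Gamma Z/n\big)$$

rounds. If $o$ and $o'$ do not depend on $g$, then $\mathbb EZ=O((N+\mathbb E\mathcal B)\log^4N)$.

*Proof:* Whenever the move leaves a point, all pairs off the board have $\sigma_e<q^{-1}$. By Lemma 3.5 they have $\sigma_e<1$ at the next point. So the board stays complete, and only near pairs are published.

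*Number of stops.* Let $\tau_1<\tau_2<1$ be consecutive stops. Put $\tau_3=2\tau_2-\tau_1$ and $\zeta=\kappa/100$. We claim that

$$(\tau_3-\tau_1)\,(\psi(\tau_3)-\psi(\tau_1))>\zeta^2. \tag{14}$$

Some pair $e$ has $\sigma_e(\tau_1)<q^{-7}$, $\sigma_e(\tau_2)\ge q^{-3}$ and $\omega_e(\tau_2)=0$. If (14) fails, then by (10) every value of $\mathcal B$ among the three points is at most $\zeta^2$. In particular, (9) gives $\sigma_e(\tau_3)\le1+\omega_e(\tau_3)\le1+2\zeta$.

The vector $(s(\tau_1)+s(\tau_3))/2$ has the form $s(\tau_2)+Ah$. Convexity of $\varphi$, (9) and Lemma 3.4(a) give

$$\sqrt{s_e(\tau_1)s_e(\tau_3)}\le\tfrac12\big(s_e(\tau_1)+s_e(\tau_3)\big)\le(1+3\zeta)s_e(\tau_2).$$

Lemma 3.4(b) gives $L(\tau_1),L(\tau_3)\preceq(1+5\zeta)L(\tau_2)$. Hence

$$q^{-6}\le\sigma_e(\tau_2)^2\le(1+3\zeta)^4(1+5\zeta)^2\sigma_e(\tau_1)\sigma_e(\tau_3)\le\exp(24\zeta)\,q^{-7}.$$

This contradicts $\ln q\ge\kappa/2$ and proves (14).

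Set aside the first and last steps between stops. A step with $\tau_3>1$ more than halves the distance to $1$, so there are $O(J)$ of these. For an integer $k_0\ge0$, at most $2^{k_0}J$ steps have $\tau_2\ge(1+2^{-k_0})\tau_1$.

Group the remaining steps by the integer $k\ge k_0$ with $2^{-k-1}\le\tau_2/\tau_1-1<2^{-k}$. By (11) and (14), each step in group $k$ has $W(\tau_3)-W(\tau_1)\ge2^{k-1}\zeta^2$. Taking every fourth step of the group gives nonoverlapping intervals $[\tau_1,\tau_3]\subseteq[0,1]$. So the group has at most $8\mathcal B2^{-k}/\zeta^2$ steps. Choosing $2^{k_0}=\Theta(1+\sqrt{\mathcal B})$ gives $O((1+\sqrt{\mathcal B})\log^2N)$ stops, and (2) gives the number of rounds.

*Number of near pairs.* Fix a point at which $\omega_e=0$ and $\sigma_e\ge q^{-9}$, and suppose $g_e\le G-10$. Increase $g_e$ by $10$, and mark the new quantities with primes. We show that $\omega'_e\ge\eta/2$, where $\eta=\kappa/520$.

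Let $\chi=q^{10}\sigma_e\in[q,2]$, and let $V,V'$ be the two saddle values. Concavity in the weights gives

$$V'\le\mathcal L'(z,\omega')\le V+(\chi-1)\omega'_e.$$

For a lower bound, obtain $\bar\omega$ from $\omega$ by giving $e$ weight $\eta$. Let $\bar\ell$ be the leverages at $(s,\bar\omega)$ under $c'$, and put $u=\bar\ell_e=\eta\chi/(1+\eta\chi)\le2\eta$. The new matrix lies between $L$ and $(1+\eta\chi)L$. So $(1-u)\ell_f\le\bar\ell_f\le\ell_f$ for $f\ne e$, and $\sum_f|\ell_f-\bar\ell_f|=2u$.

Let $\delta_f=s'_f/s_f-1$. Using (7) and $d^T(z'-z)=2\sum_f\ell_f\delta_f$, we get

$$
\begin{aligned}
V'\ge\mathcal L'(z',\bar\omega)\ge{}&V+\log(1+\eta\chi)-\eta-\eta^2/2\\
&+2\sum_f\bar\ell_f\varphi(1+\delta_f)+2\sum_f(\ell_f-\bar\ell_f)\delta_f.
\end{aligned}
$$

By Lemma 3.4(a), the last line is at least $(1-u)w^2/(1+2w)-8uw$. This is nonnegative for $w\ge1$, and at least $w^2/4-8uw\ge-64u^2$ for $w\le1$. Thus $V'-V\ge(\chi-1)\eta-260\eta^2$. Since $\chi-1\ge\kappa$, we obtain $\omega_e'\ge\eta/2$.

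Increasing $g_e$ by $10$ is injective and lowers the probability of $g$ by a factor of at most $2^{10}$. Also, $\Pr(g_e>G-10)\le N^{-2}$. Therefore

$$\mathbb EZ\le1+2^{12}\eta^{-2}\,\mathbb E\sum_e\max_\tau\omega_e(\tau)^2.$$

Each $\omega_e(\tau)$ equals $\omega_e(0)$ plus at most one increment from each of the $J+1$ dyadic partitions of $[0,1]$. By (9) and (11), the squared increments in one partition, summed over all edges, total at most $2\mathcal B$. Since $\|\omega(0)\|_2^2\le N$, Cauchy–Schwarz gives $\sum_e\max_\tau\omega_e(\tau)^2=O(J^2(N+\mathcal B))$. ■

### E. Convergence and Complexity

For a public vector $y$ and a *gain* $\gamma\ge0$, let $o(y,\gamma)$ be $\gamma r(y)$ truncated to $[-U,U]$. This vector is constant for all sufficiently large $\gamma$, and $\gamma=\infty$ stands for such a value.

After a move to $o(y,\gamma)$, the agents *accept* if $\gamma r(y)\ge-U$ and $\|\hat z\|_\infty\le U/3$. The test takes $O(\Delta)$ rounds. Call $(y,\gamma)$ *valid* if $\gamma\|y-y^*\|_\infty\le U/4$.

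Let $F_\gamma$ be the value of $F$ in the state of $\gamma r^*$. Let $o^{\rm init}$ equal $6$ on pairs and $0$ on ground edges.

*Lemma 3.7:* The following hold for every $g$.

(a) The board is complete at $o^{\rm init}$, and $\mathcal B(o^{\rm init},0)=O(N\log N)$. The function $F_\gamma$ is nonincreasing, with total decrease $O(N\log N)$.

(b) If $(y,\gamma)$ is accepted and $\gamma>0$, then $\hat y=y+\hat z/\gamma$ satisfies $\|\hat y-y^*\|_\infty\le3N^3/\gamma$.

(c) Every valid $(y,\gamma)$ is accepted. If $(y',\gamma')$ is also valid and $\gamma\le\gamma'$, then $\mathcal B(o(y,\gamma),o(y',\gamma'))\le F_\gamma-F_{\gamma'}$.

*Proof:* At $o^{\rm init}$, take $z_v=2/d_v$, with weight $(\sqrt5-1)/2$ on ground edges and zero on pairs. Pairs have score below $26/64$, so this is the state, and it has $F\le0$. Hence $0\le\mathcal B(o^{\rm init},0)\le6n-F_0$. On the ray $\gamma r^*$ we have $W(\gamma)=F_0-F_\gamma$. Now (a) follows from (11) and Lemma 3.3(b).

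In the state $z_\gamma$ of $\gamma r^*$, we have $x^{*T}s=d^Tz_\gamma\le x^Ts=2N$. So $0<a_e^Tz_\gamma\le2N^2$ on $T^*$, and $\|z_\gamma\|_\infty\le2N^3$. The state of $\gamma r(y)$ has the same slacks and weights, with $z=z_\gamma-\gamma(y-y^*)$.

If $(y,\gamma)$ is accepted or valid, no offset is truncated from below. In the first case the truncated state has $\|z\|_\infty\le U/3+1$. In the second, the untruncated state has $\|z\|_\infty\le U/4+2N^3$. In both cases Lemma 3.3(c) shows that truncation preserves $z$, $\omega$, $x$ and $F$. This proves (b) and the first claim of (c).

Truncation then only lowers slacks, so it cannot increase $\mathcal B=F-F'+x'^Ts-2N$. The last claim follows from (11) on the ray $\gamma r^*$. ■

The scale $\lambda$ is formed from gaps of published pairs by minima, maxima and an order statistic. After an acceptance, the agents can therefore estimate it from $\hat y$ to within $6N^3/\gamma$. The acceptance *locates* $\lambda$ if the resulting interval lies strictly between two consecutive grid points.

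---

**Algorithm 1** Exact Distributed Assignment

1. Apply Lemma 3.1, make the random draws, and publish $S$, $\xi$ and the hub pairs. Move from $o^{\rm init}$ to $0$. Set $o:=0$, $\gamma:=0$ and $\theta:=\infty$.
2. Begin a *phase* by computing the prediction $y$ for $\theta$.
3. For budgets of $\Delta,2\Delta,4\Delta,\dots$ rounds, run a fresh binary search over the candidates $|r_e(y)|$, $e\in E$. To try a candidate $\mu$, move from $o$ to $o(y,\max\{\gamma,N^{15}/\mu\})$, abandoning the move if it exceeds the budget.
   - If $\mu=0$ is accepted, compute an optimal basic flow on the board by a common rule, output its equilibrium, and halt.
   - If an acceptance locates $\lambda$, set $\theta$ to the largest grid point below $\lambda$ and go to line 4.
   - Otherwise, discard the candidates $\ge\mu$ after an acceptance, and those $\le\mu$ after a rejection or an abandoned move.
4. Set $\gamma:=N^{17}/\theta$. Move from $o$ to $o(y,\gamma)$, and make this the new $o$. Treat a pair as live if $r_e(\hat y)\le\theta$. Go to line 2.

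*Safeguard:* If $|S|>n$, or once $\Delta N$ rounds have elapsed, publish all remaining benefits and solve the problem locally.

---

To choose a candidate, every agent publishes the edge that gives the median of its remaining candidates, together with their number. Agent 1 holds the ground edges. The weighted median of these medians is tried, which discards at least a quarter of the candidates. A search thus has $O(\log N)$ trials.

*Proposition 3.8:* For all outcomes of the random draws, Algorithm 1 terminates with an equilibrium.

*Proof:* The safeguard ensures termination. Suppose $\mu=0$ is accepted. Then $r(y)\ge0$. Every edge with $r_e(y)>0$ has offset $U$, and so has zero weight by Lemma 3.3(c). The flow of this state is therefore complementary to $y$, and both are optimal. The board is complete, so it supports this flow, and hence an optimal basic flow. Section III-A turns the latter into an equilibrium. ■

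*Proposition 3.9:* Algorithm 1 takes $\tilde O(\Delta N/\sqrt D+\Gamma D)$ expected rounds.

*Proof:* Irregular draws contribute $O(N^{-2}\cdot\Delta N)$. For regular draws the safeguard increases the cost by at most a constant factor, so we ignore it.

*The phases do not depend on $g$.* Suppose that liveness is known correctly at the start of a phase. If $\lambda>0$, let $\theta'$ be the largest grid point below $\lambda$, and put $\gamma'=N^{17}/\theta'>\gamma$. By Proposition 3.2, $\gamma'\|y-y^*\|_\infty\le2N^{22}$, so $(y,\gamma')$ is valid. Line 4 then estimates all gaps to within $6N^{-14}\theta'$. By regularity, every gap differs from $\theta'$ by at least $\theta'/(2N^5)$. Liveness is thus known correctly in the next phase. If $\lambda=0$, then $y=y^*$, and we put $\gamma'=\infty$.

So the run follows a sequence of thresholds, predictions and gains determined by $\beta$, $S$, $\xi$ and the priorities, although it may halt early. Let $K$ be the length of this sequence, up to the phase with $\lambda=0$.

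*Number of phases.* In each earlier phase $\theta'<\lambda$. Hence more than $D$ vertices cease to be anchored, or a bridge of $\mathcal F$ ceases to be live. The first event occurs at most $N/D$ times.

For the second, list the bridges by increasing level, with a fixed rule for ties. Call a bridge *critical* if it belongs to the minimum forest of the prefix that ends with it. The live bridges form a prefix, so all bridges of $\mathcal F$ are critical. Each can cease to be live only once.

Fix $S$ and $u\in(0,1]$. Scan the list, keeping a bridge if it joins two components of the kept forest and has priority below $u$. At most $|S|$ bridges are kept, so in expectation at most $|S|/u$ bridges join two components when they are scanned. A bridge of priority $u$ is critical exactly when it does so. The expected number of critical bridges is therefore at most

$$\int_0^1\min\{N^4,|S|/u\}\,du\le1+4|S|\ln N.$$

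Counting only regular draws, we obtain $\mathbb EK=\tilde O(N/D)$.

*Cost of a phase.* Let $\mu^\circ$ be the largest $|r_e(y)|$ over $T^*$ and one edge of gap $\lambda$. Expanding that edge in the basis $T^*$, and using Proposition 3.2, gives

$$\lambda/(2N)\le\mu^\circ\le3N^5\lambda.$$

A trial with $\mu\ge\mu^\circ$ has gain between $\gamma$ and $\gamma'$. It is therefore valid, and is accepted if completed. An accepted trial with $0<\mu\le\mu^\circ$ estimates $\lambda$ to within $18N^{-7}\lambda$, and so locates it by regularity. An accepted trial with $\mu=0$ halts.

Consider the ideal search that accepts exactly the candidates $\mu\ge\mu^\circ$ and ends when it tries $\mu^\circ$. Its accepted trials, together with line 4 when $\lambda>0$, specify $O(\log N)$ moves that do not depend on $g$. Let $X$ be the sum of their bounds in Proposition 3.6. Once the budget reaches $X$, the actual search follows the ideal one until it leaves line 3. Lines 3 and 4 thus take $O(X\log N)$ rounds.

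By Lemma 3.7, each of these moves has $\mathcal B\le F_\gamma-F_{\gamma'}=O(N\log N)$. Averaging over $g$ and using $\Gamma\le\Delta$, we get

$$\mathbb EX=\tilde O\Big(\Delta\,\mathbb E\big[1+\sqrt{F_\gamma-F_{\gamma'}}\,\big]\Big).$$

*Total cost.* For every $g$, the decreases $F_\gamma-F_{\gamma'}$ sum to $O(N\log N)$ over all phases. By Cauchy–Schwarz, lines 3 and 4 cost $\tilde O(\Delta(K+\sqrt{KN}))$ in expectation over $g$. This bound also covers Lemma 3.1 and the initial move.

The hub pairs number at most $|S|N$. Step 1 of the prediction publishes at most $DN$ pairs over the whole run, because a live pair at an unanchored vertex $v$ has gap below $\rho_v$. Step 3 publishes at most $2D^2$ pairs per phase. The total is

$$\tilde O\Big(\Delta\big(K+\sqrt{KN}\big)+\Gamma\big(|S|+D+KD^2/n\big)\Big). \tag{15}$$

Finally, $\mathbb EK$ and $\mathbb E|S|$ are $\tilde O(N/D)$, and $N/D\le D$. Jensen's inequality completes the proof. ■

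*Theorem 3.10:* Let $m\ge n$, let the benefits be arbitrary real numbers, and let the network be synchronous with known flooding time $\Delta$. Using messages of at most $n$ records, Algorithm 1 always gives all agents the same optimal assignment and exact equilibrium prices. For a suitable $D$, its expected number of rounds is

$$\tilde O(\Delta n^{2/3}).$$

On a fixed network with $\Delta\le\sqrt n$, it is $\tilde O((\Delta n)^{2/3})$. Neither bound depends on the benefits or on $m$. For rational benefits, local time and memory are polynomial in the input length.

*Proof:* Apply Propositions 3.8 and 3.9 with $D=\lceil(N\Delta/\Gamma)^{2/3}\rceil$, which lies between $\sqrt N$ and $N$ in both cases.

The local work consists of polynomially many linear programs, spanning forest computations and calls to Lemma 3.5. Every prediction solves a linear program formed from the input benefits, and every finite threshold is a grid point within a factor of two of a gap. So the numbers carried between phases have polynomial length. ■

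## IV. Algorithm Performance & the Role of the Network

The table compares bounds that apply to real benefits and messages of linear size.

| Method | Loss in benefit | Rounds |
|---|---|---|
| Distributed auction [3] | $n\epsilon$ | $O(\Delta n^2\lceil C/\epsilon\rceil)$ |
| Distributed Hungarian method, always connected, $m=n$ [4] | none | $O(n^3)$ |
| Collecting all benefits | none | $O(\Delta n)$ |
| Collecting all benefits, always connected [5], [6] | none | $O(n)$ |
| Theorem 3.10 | none | $\tilde O(\Delta n^{2/3})$ expected |
| Theorem 3.10, fixed network, $\Delta\le\sqrt n$ | none | $\tilde O((\Delta n)^{2/3})$ expected |

Up to logarithms, Theorem 3.10 improves the round bound of [3] by a factor $n^{4/3}\lceil C/\epsilon\rceil$ on every topology, and it removes the error.

The comparison with collecting the benefits depends on the topology. On a network of bounded degree and logarithmic diameter, collection needs $\Omega(n)$ rounds, whereas Algorithm 1 needs $\tilde O(n^{2/3})$. For any constant $\delta>0$, our bound is sublinear on dynamic networks with $\Delta\le n^{1/3-\delta}$ and on fixed networks with $\Delta\le n^{1/2-\delta}$. On a line, collection remains faster.

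The algorithm also takes advantage of small integer benefits. If the benefits are integers of range $C\ge1$, then positive gaps lie in $[1,2C]$. The threshold at least halves in each phase, so $K=O(\log2C)$. With $D=\lceil\sqrt N\rceil$, (15) gives $\tilde O(\Delta\sqrt{n\log2C})$ expected rounds.

These comparisons are asymptotic. The constants and the degree of the local running time are large, and we make no claim about practical performance.

## V. Conclusions

We showed that networked agents can reach an exact assignment equilibrium, for arbitrary real benefits, in $\tilde O(\Delta n^{2/3})$ expected rounds with messages of linear size. Random hubs reduce the number of scales that must be examined, and one potential bounds the cost of moving between them. We do not know whether the exponent $2/3$ can be lowered, or whether a sublinear exponent is possible for real benefits with the linear local memory of the auction algorithm.

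## References

[1] H. W. Kuhn. *The Hungarian Method for the Assignment Problem*, Naval Research Logistics Quarterly, vol. 2, 1955.

[2] D. P. Bertsekas. *The Auction Algorithm: A Distributed Relaxation Method for the Assignment Problem*, Annals of Operations Research, vol. 14, 1988.

[3] M. M. Zavlanos, L. Spesivtsev and G. J. Pappas. *A Distributed Auction Algorithm for the Assignment Problem*, IEEE Conference on Decision and Control, 2008.

[4] S. Chopra, G. Notarstefano, M. Rice and M. Egerstedt. *A Distributed Version of the Hungarian Method for Multi-Robot Assignment*, IEEE Transactions on Robotics, vol. 33, 2017.

[5] D. Peleg. *Distributed Computing: A Locality-Sensitive Approach*, SIAM, 2000.

[6] B. Haeupler and D. R. Karger. *Faster Information Dissemination in Dynamic Networks via Network Coding*, PODC, 2011.

[7] S. Assadi, A. Jambulapati, Y. Jin, A. Sidford and K. Tian. *Semi-Streaming Bipartite Matching in Fewer Passes and Optimal Space*, SODA, 2022.

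[8] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay and D. Nanongkai. *Nearly Optimal Communication and Query Complexity of Bipartite Matching*, FOCS, 2022.

[9] Y. Cheng, T. Jiang, P. Sawettamalya and H. Yu. *On the Communication Complexity of Maximum Matching and Negative-Weight Shortest Paths*, arXiv:2607.05751, 2026.

[10] Y. T. Lee and A. Sidford. *Path Finding I: Solving Linear Programs with $\tilde O(\sqrt{\mathrm{rank}})$ Linear System Solves*, arXiv:1312.6677, 2013.

[11] J. van den Brand, Z. Song and A. Weng. *Computing Flows in Subquadratic Space*, arXiv:2605.09547, 2026.

[12] G. Hoppenworth, G. Z. Li, S. Mahabadi and J. Tarnawski. *Semi-Streaming Reachability and Shortest Paths in $n^{1/3+o(1)}$ Passes*, arXiv:2611.05061, 2026.

[13] É. Tardos. *A Strongly Polynomial Minimum Cost Circulation Algorithm*, Combinatorica, vol. 5, 1985.

[14] M. Thorup and U. Zwick. *Approximate Distance Oracles*, Journal of the ACM, vol. 52, 2005.

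[15] D. R. Karger, P. N. Klein and R. E. Tarjan. *A Randomized Linear-Time Algorithm to Find Minimum Spanning Trees*, Journal of the ACM, vol. 42, 1995.

[16] P. M. Vaidya. *A New Algorithm for Minimizing Convex Functions over Convex Sets*, Mathematical Programming, vol. 73, 1996.

[17] A. Kalai and S. Vempala. *Efficient Algorithms for Online Decision Problems*, Journal of Computer and System Sciences, vol. 71, 2005.

[18] S. Bubeck. *Convex Optimization: Algorithms and Complexity*, Foundations and Trends in Machine Learning, vol. 8, 2015.
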